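# The Critical Window for Adaptive Segmentation in Block-Sorting Entropy Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Kulkarni, and Verdú estimate the entropy rate by segmenting the Burrows–Wheeler transform of the data. They prove universality for segments of equal length, and also propose cutting only where a local test detects a transition. We find the order of the window that such tests need. Consider deterministic tests applied to the cyclic transform of $n$ symbols, with windows of order $k$, $1\ll k\ll n$, and false-alarm probability at most $\delta\le 1/20$ on memoryless data. If $k^3\ll n^2\log(1/\delta)$, then for every choice of tests there is a stationary ergodic binary source of entropy zero whose estimate is at least $1/3$ bit along a subsequence. If $k^3\gg n^2\log(1/\delta)$, the original test with a suitable threshold gives a universal estimator. When the false-alarm probabilities have bounded sum, the critical window is $n^{2/3}(\log n)^{1/3}$, whereas the proposed window is polylogarithmic. With suitable parameters above the critical window, the estimator is universal and also has mean-square error $O(1/n)$ for irreducible aperiodic Markov sources of unknown finite order.**

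***Index Terms*—Block sorting, Burrows–Wheeler transform (BWT), change detection, entropy estimation, lower bounds, stationary ergodic source.**

## I. Introduction

The Burrows–Wheeler transform [2], applied to a reversed sequence, lists the symbols in the order of their contexts. Effros, Visweswariah, Kulkarni, and Verdú [4] showed that the output for a finite memory source resembles a piecewise memoryless sequence. Cai, Kulkarni, and Verdú [3] turned this into an entropy estimator: cut the output into segments and average their empirical entropies.

For segments of equal length $cn^\gamma$, $0<\gamma<1$, reference [3] proves almost-sure convergence for all stationary ergodic sources. For $\gamma=1/2$ it proves a mean-square error of $O(\log^2 n/n)$ for Markov sources, and it suggests that this rate can be improved.

Equal segments make many unnecessary cuts. For this reason [3] also proposes an adaptive method, derived from Shamir and Costello [12], which compares nearby blocks of polylogarithmic length and cuts where they differ. That method is evaluated only by simulation. We know of no theorem on whether universality extends to it.

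We show that it does not, for any threshold that keeps false alarms below 5%, and that no other deterministic test with this window and level repairs it. Our results are as follows.

1. Deterministic tests of level $\delta\le1/20$ on blocks of length $k$ cannot give a universal estimator if $k^3=o(n^2\log(1/\delta))$ (Theorem 1).
2. For the test of [3], with the proposed block length and a threshold of at least a sufficiently large multiple of $(\log n)/k$, there are explicit sources of arbitrarily small entropy on which the estimate converges to one bit (Theorem 2).
3. The order in the first result is optimal, and the test of [3] attains it (Theorem 3).
4. One choice of parameters gives both universality and mean-square error $O(1/n)$ for irreducible aperiodic Markov sources (Theorems 3 and 4).

The exponent has a simple explanation. If the symbol probabilities drift by $S/n$ per position, a window of length $k$ contains about $S^2k^3/n^2$ bits of evidence for the drift. A test of level $\delta$ needs about $\log(1/\delta)$ bits. The difficulty is to realize such a drift with one ergodic source. Only about one word in $n$ is a BWT output, and an arbitrary test may react to the change of a single symbol. Our main tool, Lemma 3, prescribes a fixed fraction of the output symbol by symbol while nearly preserving the local statistics of the input.

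The closest combinatorial work concerns which words are BWT outputs. These were characterized through the cycles of the standard permutation in [10], [8]. Transpositions that join cycles are used in [7], [9], and outputs with no equal neighbors are constructed in [5]. Lemma 2 uses the same cycle-joining idea. Passing from nested periodic words to an ergodic source is standard in ergodic theory; see [13].

Throughout, the alphabet $\chi$ is finite and ordered and contains symbols $0<1$. Logarithms are to base 2, $h$ is the binary entropy function, and $D_b$ is the binary divergence. A source $q$ emits $Z^n=Z_1\cdots Z_n$ and has entropy rate $H(q)$. An estimator is *universal* if it converges to $H(q)$ almost surely for every stationary ergodic $q$.

Section II defines the estimators. Section III gives the lower and upper bounds, and Section IV draws a consequence for compression. Two proofs are deferred to the appendices.

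## II. Algorithm

### A. The Transform

Extend $z\in\chi^n$ periodically. The *past* of time $t$ is $(z_{t-1},z_{t-2},\ldots)$. Sort the times $1,\ldots,n$ lexicographically by their pasts and call them *rows*. The word $B(z)$ lists the symbols $z_t$ in this order. Rows with equal pasts carry equal symbols, so ties do not matter.

This is the BWT of the reversed word without an end marker, as in [3, Sec. II-B]. It is invariant under rotation of $z$ and determines $z$ up to rotation [2]. A row has *context* $s$ if the word $s$ immediately precedes its time. The rows with a given context are consecutive.

### B. The Estimator

For a word $y$ with empirical distribution $\hat P_y$, define its cost
$$\Lambda(y)=|y|H(\hat P_y)=\min_P\sum_i\log\frac1{P(y_i)} .$$
The cost is nonnegative, and $\Lambda(yy')\ge\Lambda(y)+\Lambda(y')$. Among words of length at most $n$, inserting one symbol changes it by at most $\log(en)$.

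Given a segmentation $B(Z^n)=y^{(1)}\cdots y^{(T)}$, the estimator of [3] is
$$\hat H_n=\frac1n\sum_{i=1}^T\Lambda(y^{(i)}).$$

### C. Local Segmentation Rules

Divide the output into blocks $y_1,y_2,\ldots$ of length $k=k(n)$, followed by a shorter remainder. **We always assume that $k\to\infty$ and $k=o(n)$.**

In a *local rule*, each block $j$ other than the first and last has a deterministic test. The test reads $y_{j-1}y_jy_{j+1}$ and decides whether to *mark* block $j$. It may depend arbitrarily on $n$ and $j$. Every cut farther than $2k$ from both ends must lie in a marked block or a neighbor of one, and the cuts are otherwise unrestricted. This covers every method that decides on a cut from the symbols within distance $k$ of it.

The *level* $\delta_{n,j}$ of a test is the supremum, over all distributions $P$, of the probability that it marks when its $3k$ input symbols are i.i.d. with law $P$.

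The adaptive method of [3], which we call the *CKV rule*, is a local rule. It marks block $j$ when
$$M(j)=\frac{\Lambda(y_{j-1}y_{j+1})-\Lambda(y_{j-1})-\Lambda(y_{j+1})}{2k}$$
exceeds a threshold $\tau=\tau(n)$. It then repeatedly retains the remaining marked block with the largest metric and discards the other marks within distance two. Each retained block and its two neighbors are divided into subblocks of length $k_0$. One cut goes in the center of the subblock with the largest metric, now computed at length $k_0$. In [3], $k$ is of order $(\log n)^{1+\mu}$ with $\mu>0$.

For every distribution $P$, the definition of $\Lambda$ as a minimum gives
$$2M(j)\le D(\hat P_{y_{j-1}}\|P)+D(\hat P_{y_{j+1}}\|P).\tag{1}$$
Also $D(\hat P\|P)\le\sum_aD_b(\hat P(a)\|P(a))$. Hence, for $y$ i.i.d. with law $P$, Chernoff's bound gives
$$\Pr\big[\,|y|D(\hat P_y\|P)>x\,\big]\le2|\chi|\,2^{-x/|\chi|}.\tag{2}$$
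The CKV tests therefore satisfy
$$\delta_{n,j}\le4|\chi|\,2^{-k\tau/|\chi|}.\tag{3}$$

## III. Performance Analysis

### A. A Lower Bound for All Local Rules

The lower bound needs control of false alarms only on a fixed portion of the output.

*Theorem 1:* Fix a local rule, numbers $0\le\alpha<\beta\le1$, and levels $0<\delta_n\le1/20$. Suppose that the following hold as $n\to\infty$ in some infinite set $\mathcal N$:

1. every test with $\alpha n\le jk\le\beta n$ has level at most $1/20$, and all but $o(n/k)$ of these tests have level at most $\delta_n$;
2. $k^3=o\big(n^2\log(1/\delta_n)\big)$.

Then there are a stationary ergodic binary source $q$ with $H(q)=0$ and deterministic lengths $n_i\to\infty$ such that, almost surely,
$$\hat H_{n_i}\ge\frac{\beta-\alpha}{3}\qquad\text{for all large } i .$$
In particular, $\hat H_n$ does not converge to $H(q)$ even in probability.

The proof has three parts. First, every word with few runs is close to a word that passes all the tests. Second, a large part of such a word can be planted in a BWT output whose input consists mostly of repetitions of a given word. Third, iterating the planting produces the source.

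Call a binary word of length $n$ *quiet* if, when it is presented to the tests, no block with $\alpha n\le jk\le\beta n$ is marked.

*Lemma 1:* Assume the hypotheses of Theorem 1, and fix $r\ge1$ and $0<\eta<1$. For all large $n\in\mathcal N$, every $v\in\{0,1\}^n$ with at most $r$ runs is within Hamming distance $\eta n$ of a quiet word.

*Proof:* Put $\gamma=\eta/5$ and $\Delta=rk/(\gamma n)$. Let $v_j^*$ be $\gamma$ or $1-\gamma$, according as block $j$ of $v$ begins with 0 or 1. Call $j$ *exceptional* if $\alpha n\le jk\le\beta n$ and $\delta_{n,j}>\delta_n$.

Set $p_1=v_1^*$. If $j$ or $j+1$ is exceptional, set $p_{j+1}=p_j$. Otherwise let $p_{j+1}$ be the point of $[p_j-\Delta,p_j+\Delta]$ closest to $v^*_{j+1}$. Then all $p_j$ lie in $[\gamma,1-\gamma]$, and the number of $j$ with $p_j\ne v_j^*$ is at most
$$r/\Delta+o(n/k)=(\gamma+o(1))\,n/k.$$

Let $Q$ make the symbols independent, Bernoulli$(p_j)$ in block $j$, and equal to those of $v$ in the remainder. The expected distance from $v$ is at most $(2\gamma+o(1))n+rk\le3\gamma n$. By Hoeffding's inequality,
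$$Q(\text{distance from }v>\eta n)\le e^{-8\gamma^2n}.\tag{4}$$

For $\alpha n\le jk\le\beta n$, let $F_j$ be the event that block $j$ is marked. We claim that $Q(F_j)\le1/13$ for large $n$. If $j$ is exceptional, its three blocks are i.i.d., so $Q(F_j)\le1/20$. Otherwise the divergence of their law from the i.i.d. Bernoulli$(p_j)$ law is at most
$$\frac{2k\Delta^2\log e}{\gamma(1-\gamma)}=O(k^3/n^2)=o\big(\log(1/\delta_n)\big).$$
If $Q(F_j)>1/13$, data processing bounds this divergence below by $D_b(1/13\|\delta_n)$. The ratio $D_b(1/13\|\delta)/\log(1/\delta)$ is positive and continuous on $(0,1/20]$ and tends to $1/13$ at zero. It is thus bounded away from zero, a contradiction.

We use the Lovász local lemma in the following form [1, Lemma 5.1.1]. Suppose that each of $N$ events is independent of the family of all but at most four of the others and has probability at most $\frac15(\frac45)^4$. Then none of them occurs with probability at least $(4/5)^N$.

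Here $F_j$ is independent of $\{F_i:|i-j|\ge3\}$, and $1/13<\frac15(\frac45)^4$. Hence $Q(\text{quiet})\ge(4/5)^{n/k}$. Since $k\to\infty$, this exceeds the bound in (4). □

The *standard permutation* $\rho$ of a word $b_1\cdots b_m$ over an ordered alphabet is its stable sorting permutation: $\rho(i)<\rho(i')$ if and only if $b_i<b_{i'}$, or $b_i=b_{i'}$ and $i<i'$.

*Lemma 2:* For every permutation $\sigma$ of $\{1,\ldots,m\}$, there is a word $b\in\{0,1,2,3\}^m$ whose standard permutation $\rho$ makes $\rho\circ\sigma$ a single cycle.

*Proof:* It suffices to make the conjugate permutation $\sigma\circ\rho$ a single cycle. Exchanging unequal letters $b_i,b_{i+1}$ replaces $\rho$ by $\rho\circ(i\ \ i{+}1)$. If $i$ and $i+1$ lie in different cycles of $\sigma\circ\rho$, the exchange joins those cycles.

Start with $b_i=i\bmod4$. Visit all odd $i<m$ and then all even $i<m$, exchanging whenever $i$ and $i+1$ lie in different cycles. The pairs within each round are disjoint, and the first round moves each letter at most one place. So two letters being exchanged started at distance one, two, or three, and are unequal. Cycles are never split, so at the end every two adjacent indices lie in the same cycle. □

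*Lemma 3:* Let $u$ be a binary word containing both symbols, and let $\epsilon>0$. There are $r$ and $0<\eta<1$ and, for every large $n$, a word $v\in\{0,1\}^n$ with at most $r$ runs, with the following property. For each $a\in\{0,1\}^n$ within Hamming distance $\eta n$ of $v$, there is $z\in\{0,1\}^n$ such that

(a) $B(z)$ agrees with $a$ on all rows with context $01$;

(b) at least $(1-\epsilon)n$ of the $n$ cyclic windows of length $|u|$ in $z$ are rotations of $u$.

*Proof:* Rotate $u$ so that it begins with 1 and ends with 0. Let it have $\ell_0$ zeros, $\ell_1$ ones, and length $\ell$. Fix $R\ge2$ with
$$\Big(1-\frac1R\Big)\frac{(R-1)\ell}{(R+1)\ell+5}>1-\epsilon .\tag{5}$$
Write $u^R110=s_1\cdots s_L$, where each $s_t$ is a run of ones followed by a run of zeros. Let $c_t$ be the second symbol of $s_t$, so that $c_L=1$. Put $w_t=s_1\cdots s_{t-1}1$.

*An order on words.* Consider distinct words $x,x'$ that begin with 1 and do not contain $0^\ell1$. Neither of $0^\ell x$ and $0^\ell x'$ is a suffix of the other, because $0^\ell1$ occurs in each only at its start. Write $x\prec x'$ if the reversal of $0^\ell x$ lexicographically precedes that of $0^\ell x'$. In that case every row with context $0^\ell x$ precedes every row with context $0^\ell x'$. This order applies to the $w_t$ and to the stems and phrases defined below.

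*The target word.* Put
$$m=\Big\lfloor\frac n{(R+1)\ell+5}\Big\rfloor,\qquad g=\Big\lfloor\frac m{RL}\Big\rfloor,$$
$$m_t=m-(t-1)g,\qquad N_0=m(R\ell_0+\ell+3).$$
Then $n-N_0\ge m(R\ell_1+2)\ge mL$. Starting at position $N_0+1$, lay out adjacent intervals $I_t$ of lengths $m_t$, arranged in the $\prec$ order of the $w_t$. Let $v$ equal $c_t$ on $I_t$ and 0 elsewhere. It has at most $r=L+2$ runs.

Choose $\eta$ so that $\eta n\le g$ for all large $n$, and let $a$ be within distance $\eta n$ of $v$.

*Stems.* Define nested sets $S_t$ of size $m_t$, beginning with $S_1=\{1,\ldots,m\}$. At stage $t$, deal the letters of $a$ on $I_t$, from left to right, to the members of $S_t$ in increasing order. At most $g$ members receive a letter other than $c_t$. For $t<L$, let $S_{t+1}$ consist of any $m_t-g$ members that received $c_t$. Set $S_{L+1}=\emptyset$.

If $i\in S_t\setminus S_{t+1}$ received the letter $c$ at stage $t$, define its *stem* by
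$$x_i=s_1\cdots s_{t-1}1^{1+c}.$$
Each stem has at most $R\ell_0$ zeros and at most $R\ell_1+2$ ones. At least $m-Lg>0$ indices received a 1 at stage $L$. Append ones to the stem of one such index until the stems contain exactly $n-N_0$ ones in total.

*Phrases.* Let $\sigma$ be the standard permutation of $(x_1,\ldots,x_m)$ under $\prec$. Take $b$ and $\rho$ from Lemma 2, and define the *phrases*
$$\phi_i=x_i\,0^{\,\ell+3-b_{\sigma(i)}} .$$
Since stems end in 1, the order $\prec$ compares phrases first by $b_{\sigma(i)}$ and then by their stems. Their stable order is therefore the order of the pairs $(b_{\sigma(i)},\sigma(i))$. So their standard permutation is the single cycle $\pi=\rho\circ\sigma$.

The phrases contain at most $N_0$ zeros. Append zeros to $\phi_{\pi^{-1}(1)}$ until the total is $N_0$. This phrase stays first in the stable order, so $\pi$ does not change. Let
$$z=\phi_1\,\phi_{\pi(1)}\,\phi_{\pi^2(1)}\cdots\phi_{\pi^{m-1}(1)} .$$
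This word has length $n$, and every phrase in it is cyclically preceded by $0^\ell$.

*Verification.* Let $\omega_i$ be the past of the first symbol of $\phi_i$. Then $\omega_{\pi(i)}$ is the reversal of $\phi_i$ followed by $\omega_i$. We claim that
$$\omega_1\le\omega_2\le\cdots\le\omega_m .\tag{6}$$
Suppose that $\pi(i)<\pi(i')$. If $\phi_i\prec\phi_{i'}$, then $\omega_{\pi(i)}<\omega_{\pi(i')}$. Otherwise $\phi_i=\phi_{i'}$ and $i<i'$, and deleting a nonempty common prefix reduces the comparison to that of $\omega_i$ with $\omega_{i'}$. Repeating this step either reaches a strict inequality in the required direction or shows that the pasts are equal. This proves (6).

The rows with context $01$ come immediately after the $N_0$ rows with context 0. The phrase $\phi_i$ contributes exactly one such row for each $t$ with $i\in S_t$. That row has context $0^\ell w_t$ and carries the letter dealt to $i$ at stage $t$. These rows are sorted first by $w_t$ and then, by (6), by $i$. They therefore fill each $I_t$ with the letters of $a$, which proves (a).

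Finally, $m_L\ge(1-1/R)m$ phrases begin with $u^R$. Each supplies at least $(R-1)\ell$ windows that are rotations of $u$, so (b) follows from (5). □

*Proof of Theorem 1:* Put $\lambda=\beta-\alpha$. For a large integer $N$, let $\epsilon_i=2^{-i}/N$ and
$$u_0=0^{\lfloor\alpha N\rfloor}(10110)^{\lfloor\lambda N/5\rfloor}1^{\lfloor(1-\beta)N\rfloor}.$$
Given $u_i$ of length $n_i$, apply Lemma 3 with $u=u_i$ and $\epsilon=\epsilon_i$, and use Lemma 1 to choose $a$ quiet. We obtain a word $u_{i+1}$, whose length $n_{i+1}\in\mathcal N$ we take to be at least $n_i/\epsilon_i$.

Let $q_i$ be the stationary law of the periodic repetition of $u_i$ with a uniform phase. Let $G_i$ be the set of rotations of $u_i$. By Lemma 3(b), $q_{i+1}(G_i)\ge1-\epsilon_i$.

Let $F$ be a set of words of length $r$, and consider the fraction of times $t\le n_i$ at which a word of $F$ begins. When $Z^{n_i}\in G_i$, this fraction is within $r/n_i$ of $q_i(F)$. Taking its expectation under $q_{i+1}$ gives
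$$|q_{i+1}(F)-q_i(F)|\le\epsilon_i+r/n_i .\tag{7}$$
The right side is summable, so the finite-dimensional distributions of $q_i$ converge to those of a stationary source $q$. Applying (7) at the later stages to $F=G_i$ gives
$$q(Z^{n_i}\notin G_i)\le\epsilon_i+\sum_{j>i}(\epsilon_j+n_i/n_j)\le4\epsilon_i .$$
By the Borel–Cantelli lemma, almost surely $Z^{n_i}$ is a rotation of $u_i$ for all large $i$.

It follows that the frequency of each word $s$ converges along $(n_i)$ to the constant $q(s)$. The limits in the ergodic theorem are thus constant, and $q$ is ergodic. Moreover $H(Z^{n_i})\le1+\log n_i+4\epsilon_in_i$, so $H(q)=0$.

As $N\to\infty$, we have $q_0(0)\to\alpha+2\lambda/5$, while $q_0(010)$ and $q_0(011)$ tend to $\lambda/5$. By (7), the corresponding probabilities under $q$ differ from those under $q_0$ by $O(1/N)$. For $N$ large enough,
$$\alpha<q(0),\qquad q(0)+q(01)<\beta,\qquad \min\{q(010),q(011)\}>\lambda/6 .$$

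For large $i$, the rows of $B(u_i)$ with context $01$ therefore form an interval inside $(\alpha n_i,\beta n_i)$. On this interval $B(u_i)$ agrees with a quiet word. After $O(k)$ rows are removed from each end, the interval contains no cut and still has at least $\lambda n_i/6$ symbols of each kind. Since $-\log P(0)-\log P(1)\ge2$ for every $P$, the segment containing it costs at least $\lambda n_i/3$. Almost surely $B(Z^{n_i})=B(u_i)$ for all large $i$, and the theorem follows. □

*Corollary 1:* Consider the CKV rule with $k=o(n^{2/3})$, any $k_0$, and any $\tau\ge(|\chi|/k)\log(80|\chi|)$. There is a stationary ergodic source of entropy zero for which $\limsup\hat H_n\ge1/3$ almost surely.

*Proof:* By (3), Theorem 1 applies with $\alpha=0$, $\beta=1$, and $\delta_n=1/20$. □

The next corollary treats rules that avoid unnecessary cuts. If the same test is used at every block, its first hypothesis says that the expected number of marks is bounded uniformly over memoryless inputs.

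*Corollary 2:* No local rule is universal if
$$\sum_j\delta_{n,j}=O(1)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{k}{n^{2/3}(\log n)^{1/3}}=0 .$$

*Proof:* Pass to a subsequence on which $k^3=o(n^2\log n)$. Only boundedly many tests have level above $1/20$. So one interval $[\alpha,\beta]$ of a sufficiently fine fixed partition of $[0,1]$ avoids their positions $jk/n$ infinitely often. Take $\delta_n=\sqrt{k/n}$. At most $O(\sqrt{n/k})=o(n/k)$ tests have level above $\delta_n$, and $\log(1/\delta_n)\ge\frac18\log n$ for large $n$ in the subsequence. Theorem 1 applies. □

### B. Explicit Sources Without Transitions

The source in Theorem 1 depends on the rule, and the failure is shown along a subsequence. For the CKV rule with somewhat larger thresholds, a simple source makes the whole sequence of estimates converge to the wrong value.

Let $f:[0,1]\to(0,1)$ be Lipschitz. Put $f_1=f$, $f_0=1-f$, and
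$$\psi_0(x)=\int_0^xf_0,\qquad\psi_1(x)=\psi_0(1)+\int_0^xf_1 .$$
The source $q_f$ has a state $U_t\in[0,1]$, with $U_1$ uniform. It emits $Z_t=a$ with probability $f_a(U_t)$ and moves to $U_{t+1}=\psi_a(U_t)$.

The state turns out to be the quantile of the past in the sorting order. Thus ones appear near position $xn$ of the output with frequency about $f(x)$, and there is no jump to detect.

*Theorem 2:* The source $q_f$ is stationary and ergodic, with $H(q_f)=\int_0^1h(f(x))\,dx$. There is a constant $C_f$ such that, if $k/\log n\to\infty$ and
$$\tau\ge C_f\Big(\frac{\log n}{k}+\frac{k^2}{n^2}\Big),$$
then almost surely the CKV rule makes no cut for all large $n$, and
$$\hat H_n\to h\Big(\int_0^1f(x)\,dx\Big).$$

The proof is in Appendix A. By strict concavity, the limit is wrong for every nonconstant $f$; an example is $f(x)=(1+2x)/4$. If $f(1-x)=1-f(x)$ and $f$ is close to 0 or 1 outside a short interval, then the limit is one bit while the entropy rate is arbitrarily small.

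### C. A Matching Upper Bound for Stationary Ergodic Sources

With wide blocks, the changes that escape detection are too small to accumulate. This reduces the analysis to the two arguments used for equal segments in [3], concavity and the source coding converse.

*Theorem 3:* If $\tau=o(k^2/n^2)$, the CKV rule is universal for every choice of $k_0$.

*Proof:* Fix $\epsilon>0$, and consider a segment longer than $\epsilon n$. Every marked block is within three blocks of a cut. After trimming $O(k)$ symbols from each end of the segment, we are left with an even number of whole unmarked blocks.

The metric $M(j)$ is the average divergence of $\hat P_{y_{j-1}}$ and $\hat P_{y_{j+1}}$ from their midpoint. For an unmarked block, Pinsker's inequality gives
$$\|\hat P_{y_{j+1}}-\hat P_{y_{j-1}}\|_1=O(\sqrt\tau).$$
Group the blocks into consecutive pairs. Summing this bound along the even blocks and along the odd blocks shows that the empirical distributions of the pairs are within $O(n\sqrt\tau/k)=o(1)$ of one another. They are thus within $o(1)$ of the empirical distribution of the segment. By uniform continuity of entropy, splitting the segment into these pairs and its two ends lowers its cost by $o(n)$.

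Do this for each of the at most $1/\epsilon$ long segments. All pieces now have length at most $\epsilon n$. Fix $d$. At most $|\chi|^d$ pieces contain rows with different contexts of length $d$. By superadditivity and the ergodic theorem, the remaining pieces cost at most
$$\sum_{s\in\chi^d}\Lambda(\text{symbols with context }s)=n\big(H(Z_{d+1}|Z^d)+o(1)\big)\quad\text{a.s.}$$
Hence $\limsup\hat H_n\le H(Z_{d+1}|Z^d)+\epsilon|\chi|^d\log|\chi|$. Letting $\epsilon\to0$ and then $d\to\infty$ gives $\limsup\hat H_n\le H(q)$.

For the other direction, there are at most $n/k+1=o(n)$ segments. Their symbol counts form a list of $o(n)$ nonnegative integers with sum $n$, and there are $2^{o(n)}$ such lists. A list of total cost at most $nR$ is shared by at most $2^{nR}$ outputs, and each output comes from at most $n$ inputs. Therefore
$$\#\{z:\hat H_n(z)\le R\}\le2^{n(R+o(1))}.$$
If $R<R'<H(q)$, the words in this set with $q(z)\le2^{-nR'}$ have exponentially small total probability. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem give $\liminf\hat H_n\ge H(q)$ almost surely. □

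Given $0<\delta_n\le1/20$, take $\tau=(|\chi|/k)\log(4|\chi|/\delta_n)$. By (3), all tests have level at most $\delta_n$. By Theorem 3, the estimator is universal whenever
$$\frac{k^3}{n^2\log(1/\delta_n)}\to\infty .$$
This matches Theorem 1, and the choice $\delta_n=1/n$ matches Corollary 2. We do not settle the case in which the ratio stays between two positive constants.

The proof also shows that any segmentation into $o(n)$ segments of maximum length $o(n)$ is universal. A CKV rule with short blocks can therefore be repaired by adding a growing number of equally spaced cuts, regardless of the data. Theorem 1 shows that something of this kind is necessary. If $k=o(n^{2/3})$, a universal local rule must, for all large $n$, have a test of level above $1/20$ in each fixed portion of the output.

### D. Finite Memory Sources

Wide blocks need not cost accuracy on the sources for which adaptive segmentation was designed. Let $q$ be a stationary Markov source of order $d$ whose chain on the contexts of positive probability is irreducible and aperiodic. List these contexts in sorting order, and merge neighbors with the same conditional law. Let $P_1,\ldots,P_{T^*}$ be the laws of the resulting groups.

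*Theorem 4:* Suppose that $k_0$ divides $k$ and that
$$\frac{k_0}{\log n}\to\infty,\qquad k_0\log n=o(\sqrt n),\qquad\tau\to0,\qquad\frac{k\tau}{\log n}\to\infty .$$
For each such source, with probability $1-O(n^{-2})$ the CKV rule produces exactly $T^*$ segments and
$$n\hat H_n=-\log q(Z^n)+O(k_0\log n).\tag{8}$$
Consequently,
$$\lim_{n\to\infty}nE\big[(\hat H_n-H(q))^2\big]=\lim_{n\to\infty}\frac1n\operatorname{Var}\big[\log q(Z^n)\big]<\infty .\tag{9}$$

The proof is in Appendix B. The choice $k\sim n^{3/4}$, $k_0\sim\log^2n$, $\tau=n^{-2/3}$ satisfies both Theorems 3 and 4 and needs no knowledge of $d$. Its mean-square error improves the bound proved for equal segments in [3] by a factor of $\log^2n$. The leading constant is that of $-n^{-1}\log q(Z^n)$, which uses the true source.

## IV. Connections to Data Compression

Consider a compressor that applies the BWT, segments the output by a local rule, and codes each segment with a memoryless distribution or a mixture of memoryless distributions. No such mixture assigns a segment $y$ probability above $2^{-\Lambda(y)}$. The ideal code length is therefore at least $n\hat H_n$. Under the hypotheses of Theorem 1 or Corollary 2, the compressor spends a positive rate, along a subsequence, on a source of entropy zero.

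Conversely, under the hypothesis of Theorem 3, one can send the list of symbol counts, the index of the output among words with those counts, and the rotation. This takes $n\hat H_n+o(n)$ bits and is a universal code. The same critical window thus governs this class of compressors. Codes that do not commit to detected cuts, such as the one in [6], lie outside the class.

## Appendix A: Proof of Theorem 2

All constants here depend only on $f$.

The maps $\psi_0$ and $\psi_1$ are increasing, with images $[0,\psi_0(1)]$ and $[\psi_0(1),1]$. Their derivatives are $f_0,f_1\le\theta$ for some $\theta<1$. A change of variables gives $\sum_a\int\varphi(\psi_a(x))f_a(x)\,dx=\int\varphi$ for bounded measurable $\varphi$. So the uniform law is invariant, and we extend the process to all integer times. Then
$$U_t=\lim_{r\to\infty}\psi_{Z_{t-1}}\circ\cdots\circ\psi_{Z_{t-r}}(0),\tag{10}$$
which is a nondecreasing function of the past in lexicographic order. In particular $H(q_f)=E\,h(f(U_t))$, as claimed.

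We next use the classical bounded distortion argument [11]. By the chain rule, the probability of emitting $w_1\cdots w_r$ from state $x$ is $(\psi_{w_r}\circ\cdots\circ\psi_{w_1})'(x)$. The functions $\log f_a$ are Lipschitz and the maps contract. So this derivative varies with $x$ by at most a factor $K$ that does not depend on the word.

The conditional law of the future given the past is thus within a factor $K$ of its unconditional law. An invariant event $F$ agrees almost surely with an event of the past and with an event of the future. Hence $0=\Pr[F\cap F^c]\ge\Pr[F]\Pr[F^c]/K$, which proves ergodicity.

Let $s=O(\log n)$ be the least integer with $\theta^s\le n^{-4}$. The symbols $Z_t,\ldots,Z_{t+s-1}$ determine $U_{t+s}$ to within $n^{-4}$. For every interval $I\subseteq[0,1]$ it follows that
$$\frac{|I|-4n^{-4}}K\le\Pr[U_{t+s}\in I\mid Z_{t-1},Z_{t-2},\ldots]\le K(|I|+4n^{-4}).\tag{11}$$

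Almost surely, the following hold for all large $n$, with times restricted to $(s,n]$.

1. *If $t'-t\ge s$, then $|U_t-U_{t'}|>2n^{-4}$.* By (11) and a union bound, this fails with probability $O(n^{-2})$.

2. *Each cell of the partition of $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal intervals contains at least $\sqrt n/(4K)$ of the $U_t$.* Within each residue class of times modulo $s$, the count dominates a binomial variable of mean $(1-o(1))\sqrt n/(Ks)$, by (11). Chernoff's bound and a union bound give a summable failure probability.

3. *For every closed interval $I\subseteq[0,1]$ with endpoints in $n^{-4}\mathbb Z$,*
$$\Big|\sum_{t:\,U_t\in I}\big(Z_t-f(U_t)\big)\Big|\le\sqrt{6N_I\ln n},$$
*where $N_I$ is the number of terms.* The terms at successive visits to $I$ are martingale differences with conditional range one. For the first $r$ visits, the Azuma–Hoeffding inequality gives failure probability at most $2n^{-12}$. There are $O(n^9)$ pairs $(I,r)$.

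The transform sorts periodic pasts rather than true pasts. Let $\tilde U_t$ be the value of (10) on the periodic past. The rows appear in nondecreasing order of $\tilde U_t$, and $|\tilde U_t-U_t|\le n^{-4}$ for $t>s$.

Suppose that the values $\tilde U_t$ in a block range from $x$ to $x'$. Round these endpoints outward to the grid to obtain an interval $I$. A time $t>s$ that belongs to exactly one of the block and the set $\{t:U_t\in I\}$ has $U_t$ within $n^{-4}$ of $x$ or $x'$. By property 1, the two sets differ in at most $3s$ times, including the times $t\le s$.

By property 2, the values $\tilde U_t$ in three consecutive blocks span an interval of length $O(k/n+n^{-1/2})$. Let $x$ be a point of it. By property 3 and the Lipschitz condition, the frequency of ones in each of the three blocks is
$$f(x)+O\Big(\sqrt{\frac{\log n}k}+\frac kn\Big).$$
Since $f$ is bounded away from 0 and 1, applying (1) with $P=\text{Bernoulli}(f(x))$ gives
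$$\max_jM(j)\le C_f\Big(\frac{\log n}k+\frac{k^2}{n^2}\Big).$$
No block is marked, so $\hat H_n=h(n^{-1}\sum_tZ_t)$. By the ergodic theorem, this converges to $h(\int f)$. □

## Appendix B: Proof of Theorem 4

Constants here depend on the source. We compare the output with independent pieces at a polynomial cost in probability, an idea from [4].

Delete the rows of times $1,\ldots,d$. The remaining output splits into consecutive pieces $Y^{(1)},\ldots,Y^{(T^*)}$, one for each group of contexts, and
$$q(Z^n)=q(Z^d)\prod_iP_i(Y^{(i)}),\tag{12}$$
where $P_i$ is extended to words as a product measure. A given tuple of pieces arises from at most $n(n|\chi|)^d$ inputs, and there are at most $(n+1)^{T^*}$ vectors of piece lengths. So the probability of any set of tuples is at most $n^{O(1)}$ times its largest probability under independent memoryless pieces of fixed lengths.

Apply (2) and a union bound over intervals. For a large enough $C$, with probability $1-O(n^{-2})$,
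$$|y|\,D(\hat P_y\|P_i)\le C\log n\quad\text{for every $i$ and every contiguous subword $y$ of }Y^{(i)}.\tag{13}$$
By exponential concentration of occupation frequencies in a finite irreducible Markov chain, we may also assume that each piece has length at least $cn$ for some $c>0$. We work on this event.

Restore the deleted rows, which changes any cost by $O(\log n)$. Call the last row of $Y^{(i)}$, for $i<T^*$, a *transition*. Consider three consecutive blocks of length $\ell\in\{k,k_0\}$.

- If they contain no transition, then (1) and (13) show that the metric of the middle block is $O((\log n)/\ell)$.
- If the middle block contains a transition, then (13) and Pinsker's inequality put the empirical distributions of its neighbors within $o(1)$ of $P_i$ and $P_{i+1}$. These laws differ, so the metric is bounded below by a positive constant.

For large $n$, the first pass therefore marks each block containing a transition, possibly its neighbors, and nothing else. Exactly one block is retained for each transition. The region searched in the second pass includes the subblock containing that transition. By the two estimates at length $k_0$, the cut falls within $2k_0$ rows of the transition. There are thus exactly $T^*$ segments.

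Moving the cuts to the transitions and deleting the $d$ rows changes the total cost by $O(k_0\log n)$. By (12) and (13),
$$\sum_i\Lambda(Y^{(i)})=-\log q(Z^n)+O(\log n),$$
which proves (8).

Both $\hat H_n$ and $-n^{-1}\log q(Z^n)$ are bounded. So (8) shows that their difference has $L^2$ norm $o(n^{-1/2})$. Also $E[-\log q(Z^n)]=nH(q)+O(1)$. Up to a bounded term, $\log q(Z^n)$ is an additive functional of a finite irreducible aperiodic chain, so its variance divided by $n$ converges. This proves (9). □
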